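\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bX{\mathbf{X}}
\def\calC{\mathcal{C}}
\def\calL{\mathcal{L}}
\def\calM{\mathcal{M}}

\begin{document}
\title{A Short Analysis of Non-Convex Projected Gradient Descent for Generalized Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Chen, Raskutti and Yuan that projected gradient descent over a non-convex cone estimates the coefficient tensor of a generalized linear model at a rate given by the \emph{localized Gaussian width} of the cone. The original proof imports two generic chaining theorems. We give a short proof whose only outside inputs are the Sudakov--Fernique inequality, Gaussian concentration and the scalar Bernstein inequality. It covers the generalized and Gaussian linear models at once. It keeps the original step size, projection level, iteration count and error bound, and it removes the polynomial term from the failure probability. The original argument tacitly uses a locality property of the projection, which we state and verify for low-rank cones. We show that the theorem is false when this property is omitted, and that for exact projections it can be traded for a larger projection level.
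\end{abstract}

\section{Introduction}

Low-rank structure makes it possible to estimate a coefficient tensor from far fewer observations than it has entries. One way to exploit it is convex regularization \citep[see, e.g.,][]{RY}. Another is projected gradient descent (PGD), which alternates gradient steps with projections onto a non-convex set of low-rank tensors. Building on \citet{JTK,JRD}, \citet{CRY}, hereafter CRY, analyzed PGD over a general family of cones $\Theta(t)$. Their main result is their Theorem 3.3, with Theorem 3.4 as its Gaussian version.\footnote{All statements and numbers from CRY refer to the 2016 arXiv version.} It says that, under a Gaussian design of any condition number, PGD converges linearly up to an error of order $n^{-1/2}w_G[\Theta(t_0)\cap\mathbb{B}_{\rm F}(1)]$, where $w_G$ denotes Gaussian width.

Most of the weight of that proof lies in what it cites: a restricted eigenvalue theorem of \citet{Ban} and a multiplier process theorem of \citet{Men}, both proved by generic chaining, and a lemma of \citet{RY}. Later work has clarified the deterministic part in special cases. Hard thresholding at an inflated level is nearly non-expansive \citep{Li,SL}. The closest short argument we know is that of \citet{LB}, who treat sparse vectors and low-rank matrices and take restricted convexity and smoothness as the hypothesis of their convergence theorem. For general cones, a recursion in a restricted dual norm goes back at least to \citet{ORS}; see also \citet{OS,CDXY,ABC}. That recursion loses a factor of at least two at each non-convex projection, so it needs a well-conditioned problem.

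Our first contribution is a complete proof, probabilistic part included, in about two pages. We use the dual norm recursion with a factor close to one, and supply it with three observations.
\begin{enumerate}
\item[(i)] By polarization, the gradient step contracts once the sample covariance is accurate, in the additive sense, on the convex hull of $\Theta(t_0)\cap\mathbb{B}_{\rm F}(1)$. Taking the convex hull does not change the width.
\item[(ii)] Only constant accuracy is needed, and a crude decoupling bound provides it. This device is borrowed from \citet{LV} and \citet{vH}.
\item[(iii)] The variance condition makes the residuals sub-Gaussian, and they depend on the design through one direction only. Off that direction the score is conditionally Gaussian, so no multiplier theorem is needed. This splitting is borrowed from single-index models \citep[see, e.g.,][]{PV}.
\end{enumerate}

Our second contribution concerns the statement itself. CRY assume a contraction inequality for points of $\Theta(t_0)$. They apply it to the gradient step, which lies outside $\Theta(t_0)$, by restricting to a subspace. We call a projection \emph{local} when this restriction is legitimate, and we make locality an explicit hypothesis. Some such amendment is unavoidable: we show that the printed statement fails, even for exact projections. We also prove a version for exact projections that needs no locality.

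Section~\ref{SecMethod} sets up the model and the algorithm. Section~\ref{SecMain} states the general results, and Section~\ref{SecExamples} treats the three low-rank structures of CRY. Proofs are collected in Section~\ref{SecProofs}, where Section~\ref{SecCore} contains the entire proof of the main theorem.

\section{Methodology}
\label{SecMethod}

We identify $\RR^{d_1\times\cdots\times d_N}$ with $\RR^D$. We write $\|\cdot\|$ for the Frobenius (Euclidean) norm, $\mathbb{B}_{\rm F}(1)$ for its unit ball, and $A_V$ for the orthogonal projection of $A$ onto a subspace $V$. The Gaussian width of a set $U$ is $w_G(U)=\EE\sup_{u\in U}\langle G,u\rangle$, where $G$ is a standard Gaussian vector.

\subsection{Regression models}

The data $(X^{(i)},Y^{(i)})$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ with
$$
X\sim\mathcal N(0,\Sigma),\qquad c_l^2I\preceq\Sigma\preceq c_u^2I,\qquad \kappa=c_u/c_l<\infty .
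$$
In the \emph{generalized linear model}, $Y$ has conditional density $h(Y)\exp\{Y\langle X,T\rangle-a(\langle X,T\rangle)\}$, and
\begin{equation}
\label{EqVar}
\tau_0^{-2}\le a''\le\tau_0^2 .
\end{equation}
This is the variance condition of CRY. They bound ${\rm Var}(Y^{(i)})$, which their proof identifies as the conditional variance $a''(\langle X^{(i)},T\rangle)$, and $\langle X,T\rangle$ has full support for every $T\ne0$.\footnote{A bound on the marginal variance would not suffice. In logistic regression it equals $1/4$ for all $T$, while the gradient is bounded uniformly in $T$, so $O(\log\|T\|)$ steps cannot reach a distant $T$.}

In the \emph{Gaussian linear model}, $Y-\langle X,T\rangle\sim\mathcal N(0,\sigma^2)$ independently of $X$, and we put $a(\theta)=\theta^2/2$ and $\tau_0=1$. In both models the loss, the residuals and the noise level are
$$
\calL(A)=\frac1n\sum_{i=1}^n\big[a(\langle X^{(i)},A\rangle)-Y^{(i)}\langle X^{(i)},A\rangle\big],\qquad
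\xi_i=Y^{(i)}-a'(\langle X^{(i)},T\rangle),\qquad \sigma^2=\EE\xi_i^2 .
$$

\subsection{The PGD iteration}

Given a loss $f$, a step size $\eta$ and a map $P$ from $\RR^D$ into a constraint set, PGD computes
$$
\widehat T_0=0,\qquad g_k=\widehat T_k-\eta\nabla f(\widehat T_k),\qquad \widehat T_{k+1}=P(g_k).
$$
We call $P$ \emph{exact} if it returns a nearest point of the set. Exactness is assumed only where stated.

\section{Main Results}
\label{SecMain}

\subsection{Properties of the cones and their projections}

Indices $t$ are vectors of non-negative integers, and inequalities, ratios and ceilings act coordinatewise. The first two definitions are those of CRY.

\paragraph{Definition 1.} The sets $\Theta(t)$ form a \emph{superadditive, partially ordered family of symmetric cones} if each is closed under multiplication by real scalars, $\Theta(t)\subset\Theta(t')$ for $t\le t'$, and $\Theta(t)+\Theta(t')\subset\Theta(t+t')$.

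\paragraph{Definition 2.} Maps $P_{\Theta(t)}:\RR^D\to\Theta(t)$ have the \emph{contractive projection property} CPP$(\delta)$ if, whenever $t'<t<t''$, $A\in\Theta(t')$ and $Z\in\Theta(t'')$,
$$
\|P_{\Theta(t)}(Z)-Z\|\le\delta\left\|\frac{t''-t}{t''-t'}\right\|_{\ell_\infty}^{1/2}\|A-Z\| .
$$

From now on the family satisfies Definition 1. Three indices appear: the target $T$ lies in $\Theta(t_*)$, the algorithm uses $P=P_{\Theta(t_1)}$, and complexity is measured at a level $t_0\ge t_1+t_*$. We take $0<t_*<t_1$, so that Definition 2 applies to the triple $(t_*,t_1,t_1+t_*)$ for which CRY use it. Put
$$
S=\Theta(t_0)\cap\mathbb{B}_{\rm F}(1),\qquad w=w_G(S),\qquad \|Z\|_S=\sup_{u\in S}\langle Z,u\rangle .
$$
Then $\|\cdot\|_S$ is a seminorm bounded by $\|\cdot\|$.

\paragraph{Definition 3.} The map $P$ is \emph{local} if, for all $g\in\RR^D$ and $T\in\Theta(t_*)$, some subspace $V\subset\Theta(t_1+t_*)$ contains $T$ and $P(g)$ and satisfies
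$$
\|P(g)-g_V\|\le\|P(g_V)-g_V\| .
$$

The inequality holds in particular when $P(g_V)=P(g)$. For hard thresholding one takes the coordinate subspace on the supports of $T$ and $P(g)$, as in \citet{JTK}.

\begin{lemma}
\label{LemProj}
Assume CPP$(\delta)$, let $P$ be local, and let $\rho>0$ satisfy $t_1\ge\delta^2\rho^{-2}t_*$. Then
\begin{equation}
\label{EqProj}
\|P(g)-T\|\le(1+\rho)\|g-T\|_S\qquad\text{for all }g\in\RR^D,\ T\in\Theta(t_*).
\end{equation}
\end{lemma}

\subsection{General loss functions}

PGD converges when the gradient step gains more than the projection loses.

\begin{theorem}
\label{ThmLoss}
Let $0<\rho\le1/2$ and let $P$ satisfy \eqref{EqProj}. Suppose that $f$ is twice continuously differentiable and
\begin{equation}
\label{EqHess}
\langle u,(I-\eta\nabla^2f(A))v\rangle\le1-2\rho\qquad\text{for all }u,v\in S,\ A\in\Theta(t_0).
\end{equation}
Then, for every $T\in\Theta(t_*)$ and every $K\ge0$,
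$$
\|\widehat T_K-T\|\le e^{-\rho K}\|T\|+\eta\rho^{-1}\|\nabla f(T)\|_S .
$$
\end{theorem}

This takes the place of Theorem 3.1 of CRY. For instance, if $C_l\|B\|^2\le\langle B,\nabla^2f(A)B\rangle\le C_u\|B\|^2$ for $A,B\in\Theta(2t_0)$, then the polarization identity \eqref{EqPolar} gives \eqref{EqHess} with $\eta=1/C_u$ and $\rho=C_l/(2C_u)$.

\subsection{Generalized linear and Gaussian models}

Two random quantities remain to be bounded. Let $\bX$ be the $n\times D$ matrix with rows $X^{(i)}$, let $\bar S$ be the convex hull of $S$, and put
$$
\Delta=\sup_{z\in\bar S}\big|n^{-1}\|\bX z\|^2-\langle z,\Sigma z\rangle\big| .
$$
Bounds of the following kind go back to \citet{Gor}. We give a direct proof.

\begin{lemma}
\label{LemDesign}
For each $\beta\in(0,1)$ there is $c_1\ge1$, depending only on $\beta$, such that $n\ge c_1w^2$ implies $\PP(\Delta>\beta c_u^2)\le e^{-n\beta^2/72}$.
\end{lemma}

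\begin{lemma}
\label{LemScore}
In either model, if $n\ge w^2$, then $\|\nabla\calL(T)\|_S\le4c_u\sigma w/\sqrt n$ with probability at least $1-5e^{-cw^2}$, where $c>0$ depends only on $\tau_0$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}
\label{ThmMain}
Let $\{\Theta(t)\}$ satisfy Definition 1, with maps obeying CPP$(\delta)$. Fix $t_0$ and $\tau>\tau_0$, and set
$$
\eta=(\tau c_u)^{-2},\qquad
t_1=\left\lceil\frac{4\delta^2\tau^8\kappa^4}{1+4\delta^2\tau^8\kappa^4}\,t_0\right\rceil,\qquad t_*=t_0-t_1 .
$$
Suppose that $P=P_{\Theta(t_1)}$ is local and that the data follow either model with $T\in\Theta(t_*)$. There are $c_1,c_3>0$, depending only on $\tau,\tau_0,\kappa$, with the following property. If $n\ge c_1w^2$, then with probability at least $1-6e^{-c_3w^2}$, PGD applied to $\calL$ satisfies
$$
\|\widehat T_K-T\|\le\frac{8\eta\tau^4\kappa^2c_u\sigma}{\sqrt n}\,w_G[\Theta(t_0)\cap\mathbb{B}_{\rm F}(1)]+\epsilon
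$$
simultaneously for all $\epsilon>0$ and all $K\ge2\tau^4\kappa^2\log(\|T\|/\epsilon)$.
\end{theorem}

\subsection{Comparison to the original statement}

In the Gaussian linear model, this is the bound of Theorem 3.4 of CRY, including the constant $8$. In the generalized linear model they also assume $\EE|Y|^q\le M_Y$ for some $q>2$. Then $\sigma^2\le\EE Y^2\le M_Y^{2/q}$, so we obtain the bound of their Theorem 3.3 with $c_5=8$. Their failure probability $Kc_2e^{-c_3w^2}+Kc_4n^{-(q/2-1)}\log^qn$ improves to $6e^{-c_3w^2}$. Like them, we do not track $c_1$ and $c_3$.

Locality is not among their printed hypotheses. We use it only to obtain inequality \eqref{EqLocal} below, which is the first display in their proof of Theorem 3.1, there with $V$ spanned by $T$ and $P(g)$. Our proof therefore applies whenever that display is valid. The next result shows that CPP alone is not enough.

\begin{proposition}
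\label{PropCounter}
There exist $\delta$ and $\kappa$ with the following property. There are Gaussian linear models and families $\{\Theta(t)\}$, with $\sigma=1$, $\tau=2$, $\|T\|=\sqrt2$, exact projections and arbitrarily large $w$, that satisfy every hypothesis of Theorem~\ref{ThmMain} except locality, and for which
$$
\lim_{n\to\infty}\|\widehat T_K-T\|\ge1\quad\text{almost surely, for every }K.
$$
\end{proposition}

To contradict the printed theorems, take $\epsilon=1/2$, fix an admissible $K$, choose $w$ large and let $n\to\infty$. For exact projections, one can instead keep the printed hypotheses and change the indices.

\begin{proposition}
\label{PropExact}
For exact projections obeying CPP$(\delta)$, Theorem~\ref{ThmMain} holds without locality if its indices are replaced by any $0<t_*<t_1$ with $t_1\ge216\,\delta^2\tau^{12}\kappa^6t_*$, and $t_0=2t_1$.
\end{proposition}

The example behind Proposition~\ref{PropCounter} also shows that the power $\kappa^6$ cannot be lowered.

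\section{Specific low-rank structures}
\label{SecExamples}

CRY study three families of third order tensors, and verify Definitions 1 and 2 for them. With $A_{\cdot\cdot j}$ the $j$th slice and $\calM_j$ the mode-$j$ matricization, they are
\begin{align*}
\Theta_1(r)&=\{A:\textstyle\sum_j{\rm rank}(A_{\cdot\cdot j})\le r\},\\
\Theta_2(r,s)&=\{A:\text{at most $s$ slices are nonzero, each of rank at most }r\},\\
\Theta_3(r)&=\{A:{\rm rank}(\calM_j(A))\le r\text{ for }j=1,2,3\}.
\end{align*}

\begin{lemma}
\label{LemLocal}
In each of these families, exact projections are local.
\end{lemma}

\subsection{Low-rank slices}

For $\Theta_1$, CRY use the exact projection. For $\Theta_2$, they truncate every slice to rank $r$ and keep the $s$ largest results. This is exact too, since keeping a slice lowers the squared error by at most the squared norm of its truncation, with equality for the truncation itself. Theorem~\ref{ThmMain} therefore applies to both.

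\subsection{Low Tucker ranks}

For $\Theta_3$, CRY use the approximate projection $\widehat P=P_3\circ P_2\circ P_1$. Here $P_j$ projects exactly onto $\Gamma_j(r')=\{A:{\rm rank}(\calM_j(A))\le r'\}$, and $r'=\lceil196\tau^8\kappa^4r\rceil$. We do not claim that $\widehat P$ is local, but \eqref{EqProj} can be checked one factor at a time.

Each $P_j$ is local, by Lemma~\ref{LemLocal} for a single slice. Rank truncation obeys CPP$(1)$, because the mean of a tail of the squared singular values decreases as the tail shortens. Let $\rho=(2\tau^4\kappa^2)^{-1}$, so that $r'\ge49\rho^{-2}r$, and let $T\in\Theta_3(r)$. Three applications of Lemma~\ref{LemProj}, with $\rho/7$ in place of $\rho$, give
$$
\|\widehat P(g)-T\|\le(1+\rho/7)^2\|P_1(g)-T\|\le(1+\rho/7)^3\|g-T\|_S\le(1+\rho)\|g-T\|_S,
$$
where $S=\Gamma_1(r+r')\cap\mathbb{B}_{\rm F}(1)$. Truncating one mode does not raise the rank of another, so $\widehat P$ maps into $\Gamma_1(r')$. The proof of Theorem~\ref{ThmMain} uses nothing else about the projection, and its conclusion holds with
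$$
w\le\sqrt{r+r'}\;\EE\|\calM_1(G)\|_{\rm op}\le\sqrt{r+r'}\,\big(\sqrt{d_1}+\sqrt{d_2d_3}\big).
$$
This is the rate in Theorem 4.4 of CRY, provided the modes are ordered so that $d_1+d_2d_3$ is smallest.

\section{Proofs}
\label{SecProofs}

\subsection{Proofs of the general results}
\label{SecCore}

We use three textbook inequalities.
\begin{itemize}
\item \emph{Sudakov--Fernique} \citep[Theorem 7.2.11]{Ver}. If two centered Gaussian processes satisfy $\EE(U_s-U_t)^2\le\EE(V_s-V_t)^2$ for all $s,t$, then $\EE\sup U_t\le\EE\sup V_t$. In particular, for any $D\times D$ matrix $M$,
\begin{equation}
\label{EqWidth}
\EE\|MG\|_S\le\|M\|_{\rm op}\,w .
\end{equation}
\item \emph{Gaussian concentration} \citep[Theorem 5.6]{BLM}. If $F$ is $L$-Lipschitz and $s>0$, then $\PP(F(G)>\EE F(G)+s)\le e^{-s^2/(2L^2)}$.
\item \emph{Bernstein} \citep[Lemma 2.7.7 and Corollary 2.8.3]{Ver}. If $(U_i,V_i)$ are i.i.d.\ pairs of sub-Gaussian variables and $0\le s\le1$, then $|n^{-1}\sum_iU_iV_i-\EE U_1V_1|\le s$ with probability at least $1-2e^{-cns^2}$. Here $c>0$ depends only on the sub-Gaussian constants.
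\end{itemize}

\subsubsection{Proof of Lemma \ref{LemProj}}

Take $V$ from Definition 3. Since $g_V\in\Theta(t_1+t_*)$ and $\delta\|t_*/t_1\|_{\ell_\infty}^{1/2}\le\rho$, locality and CPP$(\delta)$ give
\begin{equation}
\label{EqLocal}
\|P(g)-g_V\|\le\rho\,\|T-g_V\| .
\end{equation}
By the triangle inequality, $\|P(g)-T\|\le(1+\rho)\|(g-T)_V\|$. The last norm is at most $\|g-T\|_S$, because $S$ contains the unit ball of $V$. \qed

\subsubsection{Proof of Theorem \ref{ThmLoss}}

Let $v_k=\widehat T_k-T$. By superadditivity the span of $\widehat T_k$ and $T$ lies in $\Theta(t_0)$. Since
$$
g_k-T=\int_0^1\big(I-\eta\nabla^2f(T+sv_k)\big)v_k\,ds-\eta\nabla f(T),
$$
conditions \eqref{EqProj} and \eqref{EqHess} give
$$
\|v_{k+1}\|\le(1+\rho)\big[(1-2\rho)\|v_k\|+\eta\|\nabla f(T)\|_S\big].
$$
Now $(1+\rho)(1-2\rho)\le1-\rho(1+\rho)\le e^{-\rho}$, and summing the geometric series proves the claim. \qed

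\subsubsection{Proof of Lemma \ref{LemDesign}}

Rescale so that $c_u=1$. If $U\subset\RR^n$ lies in the ball of radius $R$ about the origin, then
\begin{equation}
\label{EqChevet}
\EE\sup_{y\in U,\,z\in\bar S}\langle y,\bX z\rangle\le\sqrt2\,\big(w_G(U)+Rw\big).
\end{equation}
This is Chevet's inequality. It follows by Sudakov--Fernique comparison with $\sqrt2(\langle G',y\rangle+R\langle G,z\rangle)$, for independent $G'$ and $G$, since the increments of $\langle y,\bX z\rangle$ have variance at most
$$
\|yz^\top-y'z'^\top\|^2\le2\|y-y'\|^2+2R^2\|z-z'\|^2 .
$$

Let $\bX'$ be an independent copy of $\bX$. The matrices $(\bX\pm\bX')/\sqrt2$ are again two independent copies, so Jensen's inequality gives
$$
n\,\EE\Delta\le\EE\sup_{z\in\bar S}\big|\|\bX z\|^2-\|\bX'z\|^2\big|=2\,\EE\sup_{z\in\bar S}|\langle\bX'z,\bX z\rangle| .
$$
Condition on $\bX'$ and apply \eqref{EqChevet} to the symmetric set $U=\bX'\bar S$. Its expected width is $\EE\|\bX'^\top G'\|_S=\EE\|G'\|\cdot\EE\|\Sigma^{1/2}G\|_S\le\sqrt n\,w$, by \eqref{EqWidth}. Its expected radius is at most $\sqrt2(\sqrt n+w)$, by \eqref{EqChevet} for the unit ball. For $n\ge w^2$ we conclude that
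$$
\EE\Delta\le\frac{2\sqrt2}{n}\big[\sqrt n\,w+\sqrt2(\sqrt n+w)w\big]\le\frac{11w}{\sqrt n}.
$$

For the tail bound, let $F=\sup_{z\in\bar S}\big|n^{-1/2}\|\bX z\|-\|\Sigma^{1/2}z\|\big|$, so that $F^2\le\Delta\le F(F+2)$. For large enough $c_1$ we have $\EE F\le(\EE\Delta)^{1/2}\le\beta/6$. Moreover $F$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\bX\Sigma^{-1/2}$. Hence, with probability at least $1-e^{-n\beta^2/72}$, we have $F\le\beta/3$ and so $\Delta\le\beta$. \qed

\subsubsection{Proof of Lemma \ref{LemScore}}

In the generalized linear model, with $\theta=\langle X^{(i)},T\rangle$,
$$
\EE[e^{\lambda\xi_i}\mid X^{(i)}]=e^{a(\theta+\lambda)-a(\theta)-\lambda a'(\theta)}\le e^{\tau_0^2\lambda^2/2},\qquad \sigma^2=\EE a''(\theta)\ge\tau_0^{-2}.
$$
So $\EE[\xi_i\mid X^{(i)}]=0$, and $\xi_i/\sigma$ is sub-Gaussian with a constant depending only on $\tau_0$. Both facts also hold in the Gaussian linear model.

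Write $X^{(i)}=\Sigma^{1/2}\omega_i$. Choose a unit vector $e$ with $\Sigma^{1/2}T\in\RR e$, and put $\gamma_i=\langle\omega_i,e\rangle$ and $\Pi=I-ee^\top$. Then
$$
-n\nabla\calL(T)=\Big(\sum_i\xi_i\gamma_i\Big)\Sigma^{1/2}e+W,\qquad W=\Sigma^{1/2}\sum_i\xi_i\Pi\omega_i .
$$
The conditional law of $\xi_i$ given $\omega_i$ depends only on $\gamma_i$, so the vectors $\Pi\omega_i$ are independent of $\xi=(\xi_i)_{i\le n}$. Given $\xi$, the vector $W$ therefore has the law of $\|\xi\|\Sigma^{1/2}\Pi G$. By \eqref{EqWidth} and Gaussian concentration, $\|W\|_S\le2c_u\|\xi\|w$ with probability at least $1-e^{-w^2/2}$.

Bernstein's inequality, with $s=w/\sqrt n$ and with $s=1$, shows that $|\sum_i\xi_i\gamma_i|\le\sigma\sqrt n\,w$ and $\|\xi\|^2\le2\sigma^2n$ with probability at least $1-4e^{-cw^2}$. On these events,
$$
\|\nabla\calL(T)\|_S\le(1+2\sqrt2)\,c_u\sigma w/\sqrt n\le4c_u\sigma w/\sqrt n ,
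$$
which is the claim. \qed

\subsubsection{Proof of Theorem \ref{ThmMain}}

Put $\rho=(2\tau^4\kappa^2)^{-1}$, $\mu=(\tau\tau_0\kappa)^{-2}$ and $\beta=\mu/2-\rho$. Since $\tau>\tau_0\ge1$, we have $0<2\rho<\mu<1$. The choice of $t_1$ gives $t_1\ge\delta^2\rho^{-2}t_*$, so \eqref{EqProj} holds by Lemma~\ref{LemProj}. The events of Lemmas~\ref{LemDesign} and~\ref{LemScore} hold together with probability at least $1-6e^{-c_3w^2}$, and we work on them.

Let $H=n^{-1}\sum_ia''(\langle X^{(i)},A\rangle)X^{(i)}X^{(i)\top}$ be the Hessian of $\calL$ at any point $A$. By \eqref{EqVar} and $\Delta\le\beta c_u^2$,
$$
\mu\|z\|^2-\beta\le\eta\langle z,Hz\rangle\le\|z\|^2+\beta\qquad(z\in\bar S).
$$
Thus $Q(z)=\langle z,(I-\eta H)z\rangle$ lies in $[-\beta,1-\mu+\beta]$ on $\bar S$. For $u,v\in S$ both $(u\pm v)/2$ belong to $\bar S$, so
\begin{equation}
\label{EqPolar}
\langle u,(I-\eta H)v\rangle=Q\Big(\frac{u+v}2\Big)-Q\Big(\frac{u-v}2\Big)
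\end{equation}
is at most $1-\mu+2\beta=1-2\rho$. This is \eqref{EqHess}. Theorem~\ref{ThmLoss} and Lemma~\ref{LemScore} now give
$$
\|\widehat T_K-T\|\le e^{-K/(2\tau^4\kappa^2)}\|T\|+8\eta\tau^4\kappa^2c_u\sigma w/\sqrt n
$$
for every $K$, which proves the theorem. \qed

\subsection{Proofs of the results on locality}

\subsubsection{Proof of Lemma \ref{LemLocal}}

Let $x=P(g)$. For $\Theta_1$ and $\Theta_2$, let $V$ consist of the tensors whose $j$th slice, for every $j$, has its columns in the sum of the column spaces of $x_{\cdot\cdot j}$ and $T_{\cdot\cdot j}$. For $\Theta_3$, let $V=U_1\otimes U_2\otimes U_3$, where $U_j$ is the sum of the column spaces of $\calM_j(x)$ and $\calM_j(T)$. In each case $x,T\in V\subset\Theta(t_1+t_*)$.

Projecting onto $V$ multiplies each slice, or each mode, by a matrix, so it maps $\Theta(t_1)$ into itself. For $A=P(g_V)$, exactness therefore gives $\|x-g\|\le\|A_V-g\|$. Subtracting $\|g-g_V\|^2$ from both squares yields $\|x-g_V\|\le\|A_V-g_V\|\le\|A-g_V\|$. \qed

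\subsubsection{Proof of Proposition \ref{PropExact}}

It suffices to prove \eqref{EqProj} with $\rho=(2\tau^4\kappa^2)^{-1}$. Put $s=\rho/3$, so that $\delta\|t_*/t_1\|_{\ell_\infty}^{1/2}\le s^{3/2}$. Let $x=P(g)$ and $u=x-T$, which we may assume is nonzero. Set
$$
Z=x-su\in\Theta(t_1+t_*),\qquad v=x-P(Z)\in\Theta(t_0).
$$
By CPP$(\delta)$, $\|v-su\|=\|Z-P(Z)\|\le\sqrt s\,\|su\|$. Hence $0<\|v\|\le2s\|u\|$, and the angle between $v$ and $u$ has cosine at least $\sqrt{1-s}\ge1-s$. Exactness gives $\|g-x\|\le\|g-x+v\|$, that is, $\langle g-x,v\rangle\ge-\|v\|^2/2$. Therefore
$$
\|g-T\|_S\ge\frac{\langle u,v\rangle+\langle g-x,v\rangle}{\|v\|}\ge(1-2s)\|u\|\ge\frac{\|u\|}{1+\rho},
$$
where the last step uses $\rho\le1/2$. \qed

\subsubsection{Proof of Proposition \ref{PropCounter}}

We add one line to the cone of $m$-sparse vectors and trap the iterates on it. Let $1/\nu$ be a large integer; implied constants below are absolute. Set
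$$
c_u^2=8,\quad c_l^2=\nu^2/4,\quad L=\nu^{-9},\quad\delta^2=4L,\quad m=4\delta^2\tau^8\kappa^4=2^{22}L\nu^{-4},\quad t_0=m+1 .
$$
Then $\eta=1/32$, $t_1=m$ and $t_*=1$. In $\RR^{m+L^2}$, let $\calC_t$ be the set of $t$-sparse vectors, and define
$$
x=\big(\sqrt{m-1},\ \underbrace{1,\ldots,1}_{m-1},\ \underbrace{L^{-1/2},\ldots,L^{-1/2}}_{L^2}\big),
$$
$$
\Theta(t)=\calC_t\quad(t<m),\qquad\Theta(m+j)=\calC_{m+Lj}\cup(\RR x+\calC_j)\quad(j\ge0).
$$
These closed symmetric cones are nested. They are superadditive because $\Theta(t)+\calC_i\subset\Theta(t+i)$ and because $\Theta(m+L)$, hence also $\Theta(2m)$, is the whole space.

\paragraph{The property CPP$(\delta)$.} Let $t'<t<t''$ and $Z\in\Theta(t'')$. We may assume $t''\le m+L$: there is nothing to prove if $t\ge m+L$, and otherwise lowering $t''$ to $m+L$ only strengthens the claim. Put $\ell=t''-t$ and $\ell'=t''-t'$, and let $\psi(t)$ be the squared distance from $Z$ to $\Theta(t)$. We must show
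$$
\psi(t)\le4L(\ell/\ell')\,\psi(t').
$$
This is clear if $\ell'\le4L\ell$. Otherwise $\ell'>4L$, so $t'<m$ and $\Theta(t')=\calC_{t'}$. There are two cases.

Suppose $Z$ lies in the sparse part of $\Theta(t'')$, say $\calC_p$. List its $p$ largest squared entries in decreasing order. Then $\psi(t')$ is the sum of a tail of this list with at least $\ell'$ terms, while $\psi(t)$ is bounded by the sum of a tail with at most $L\ell$ terms. So $\psi(t)\le L(\ell/\ell')\psi(t')$.

Otherwise $t''=m+j$ with $0\le j\le L$ and, after scaling, $Z=x+z$ with $z\in\calC_j$. At least $m-j$ entries of $Z$ are at least one, so $\psi(t')\ge m-j-t'=\ell'-2j\ge\ell'/2$. Deleting from $x$ its last $L^2$ entries and $\ell$ of its ones moves $Z$ into $\calC_t$. So $\psi(t)\le L+\ell\le2L\ell$, as required.

\paragraph{The population iteration.} Let $b_1,b_2,b_3$ be the normalized indicators of the three blocks of $x$. On their span, use coordinates in the orthonormal basis $(b_1+b_2)/\sqrt2$, $(b_1-b_2)/\sqrt2$, $b_3$. Then $x$ is a multiple of $(1,0,\theta)$, where $\theta=\sqrt{L/(2m-2)}\asymp\nu^2$. Take
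$$
T=(1,1,0)=\sqrt2\,b_1\in\Theta(1),\qquad
\Sigma=\Lambda\begin{pmatrix}4&-2&0\\-2&2&1\\0&1&2\end{pmatrix}\Lambda,\qquad\Lambda={\rm diag}(\nu,\nu,1),
$$
and let $\Sigma$ be the identity on the orthogonal complement. The middle matrix is positive definite with trace $8$ and determinant $4$, so its eigenvalues lie in $[1/4,8]$. Those of $\Sigma$ therefore lie in $[c_l^2,c_u^2]$.

The population gradient at $A$ is $\Sigma(A-T)$. From $A=\alpha(1,0,\theta)$ with $0\le\alpha\le1$, the gradient step leads to the point $y$ with
$$
y_1=\alpha+\eta\nu^2(2-4\alpha),\qquad y_2=\eta\nu\alpha(2\nu-\theta),\qquad y_3=\eta\nu+(1-2\eta)\alpha\theta .
$$
Uniformly in $\alpha$, we have $2\eta\nu^2\le y_1\le1-2\eta\nu^2$, $y_2=O(\nu^2y_1)$ and $y_3\asymp\nu$. In the original coordinates, the first $m$ entries of $y$ are at least of order $\nu^2/\sqrt m$, and the others equal $y_3/L\asymp\nu^{10}$, which is smaller. So the projection of $y$ onto $\calC_m$ has squared norm $y_1^2+y_2^2$. Its projection onto $\RR x$ has squared norm $(y_1+\theta y_3)^2/(1+\theta^2)$. The latter is larger for small $\nu$, because
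\begin{equation}
\label{EqTrap}
(y_1+\theta y_3)^2-(1+\theta^2)(y_1^2+y_2^2)\ge y_1\big(2\theta y_3-O(\nu^4)\big)>0 .
\end{equation}
Hence $y$ has a unique nearest point in $\Theta(m)=\calC_m\cup\RR x$. It is $\alpha'(1,0,\theta)$, with $\alpha'=(y_1+\theta y_3)/(1+\theta^2)\in(0,1)$. By induction, the population iterates started at $0$ stay on $\RR x$, at distance at least $1$ from $T$.

\paragraph{Finite samples.} Fix such a $\nu$. As $n\to\infty$, the affine map $\nabla\calL$ converges almost surely to the population gradient. An exact projection is continuous wherever the nearest point is unique. So for each $K$, $\widehat T_K$ converges almost surely to the $K$th population iterate.

To make $w$ large, replace every $\Theta(t)$ by $\Theta(t)\times\RR^d$, pad $T$ with zeros and extend $\Sigma$ by the identity. This changes neither $\delta$, nor $\kappa$, nor the population iterates, and $w\to\infty$ as $d\to\infty$. \qed

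\medskip
The argument, and \eqref{EqTrap} in particular, needs only $C\nu^3\le\theta\le\nu^2$ for a large constant $C$. Since $\theta^2\asymp\delta^2/m$ and $\kappa\asymp1/\nu$, the iterates are still trapped when $t_1=m$ is a small constant multiple of $\delta^2\kappa^6$. This is the sharpness claimed after Proposition~\ref{PropExact}.

\end{document}
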